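\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nz}[1]{\|#1\|_0}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Em}{\mathcal{E}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Lm}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\title{Sparse Recovery Beyond the Uniqueness Bound:\\ Stable $\ell^0$ Minimization in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparsest solution of a system of $n$ linear equations in $m>n$ unknowns may have any number $k\le n$ of nonzero entries. Basis Pursuit and Smoothed $\ell^0$ (SL0) are guaranteed to find every such solution only when $k$ is below the uniqueness bound $n/2$. In this paper, we show that a suitably designed dictionary removes almost all of this restriction. For every fixed ratio $n/m$ and every $\eps>0$, we construct a dictionary and a polynomial-time algorithm that solve the $\ell^0$ problem for \emph{every} right-hand side having a solution with at most $(1-\eps)n$ nonzeros. The algorithm tolerates arbitrary noise and amplifies it by a factor independent of the dimension. It also locates all the sparse solutions: for $k\le(\frac{L}{L+1}-\eps)n$, it returns at most $L$ vectors, and every $k$-sparse approximate solution is close to one of them. The fraction $\frac{L}{L+1}$ is optimal for every $L$, even with unlimited computation. The cost is $O(m^2\log m)$ operations per bit of accuracy.
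\end{abstract}

\begin{IEEEkeywords}
Compressed Sensing, Sparse Decomposition, $\ell^0$ Minimization, List Decoding, Real Field Codes.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{U}{nderdetermined} linear systems with sparse solutions arise in compressed sensing, in decomposition on overcomplete dictionaries, and in error correction over the reals. Given an $n\times m$ dictionary $A$, a vector $x\in\R^n$ and a noise level $\delta\ge0$, the basic problem is
\begin{equation}\label{eq:P0}
(P_0^\delta):\qquad \min\ \nz{s}\quad\text{s.t.}\quad\|As-x\|\le\delta,
\end{equation}
where $\nz{s}$ counts the nonzero entries of $s$. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Linear algebra gives a solution with $n$ nonzeros, so the problem is of interest whenever its optimal value $k$ is smaller than $n$. For general $A$ it is NP-hard \cite{Nat}.

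The SL0 algorithm \cite{SL0} attacks (\ref{eq:P0}) directly, by following a solution while a resolution parameter decreases. Mohimani, Babaie-Zadeh, Gorodnitsky and Jutten \cite{Source} analyzed it for large Gaussian dictionaries with a fixed ratio $n/m$. Their guarantee is \emph{uniform} over all sufficiently sparse solutions, it is \emph{stable}, with an error bounded by a dimension-free multiple of the noise, and it is \emph{efficient}, with cost $O(m^2)$. As they point out, it covers only very sparse solutions. The same holds for $\ell^1$ minimization \cite{CRT,Don}. In fact, no method can return every $k$-sparse solution as its single answer once $k>n/2$, because such solutions need not be unique.

Each known way of reaching larger $k$ gives up one of the three properties. Exhaustive search is stable in the whole uniqueness range, with a constant depending on the dictionary \cite{BJ}, but it takes exponential time. With Vandermonde dictionaries, algebraic decoding reaches $n/2$ \cite{AT} and list decoding goes further \cite{PH}, but these dictionaries have exponentially ill-conditioned sets of columns (see \cite{Moi}). Spatially coupled dictionaries allow efficient and robust recovery for $k$ close to $n$ \cite{KMSSZ,DJM,BKZZ}, but only of typical signals from a given prior. To our knowledge, no family of dictionaries was known to have all three properties for a fraction $k/n$ above $1/2$.

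In this paper, we obtain all three properties for every fraction $k/n$ below $1$.

\subsection{Lists of Solutions and Overview of the Results}
Above the uniqueness bound, the object to be computed is the whole set
\begin{equation}
\Sm_k(x,\delta)\triangleq\{s\in\R^m:\ \nz{s}\le k,\ \|As-x\|\le\delta\}.
\end{equation}
Fix $\alpha,\eps>0$, and let $\alpha m\le n<m$. We construct a dictionary with $\|A\|\le1$ and the following property (Theorem~\ref{th:main}). If $L\le1/\eps$ and
\begin{equation}\label{eq:range}
k\le\Big(\frac{L}{L+1}-\eps\Big)n,
\end{equation}
then for every $x$ and $\delta>0$ one can efficiently compute at most $L$ balls of radius $C\delta$ that cover $\Sm_k(x,\delta)$. The constant $C$ depends only on $\alpha$ and $\eps$. Thus two balls suffice up to $k\approx2n/3$, three up to $k\approx3n/4$, and so on. No dictionary does better (Theorem~\ref{th:opt}).

It follows that (\ref{eq:P0}) can be solved, with a constant factor relaxation of $\delta$, whenever its optimal value is at most $(1-2\eps)n$. For every other $x$ its value is approximated within the factor $1/(1-2\eps)$ (Corollary~\ref{co:P0}). This is consistent with NP-hardness, because we choose the dictionary. The algorithm shares with SL0 the geometric decrease of the resolution, but its internal loop is different, and it follows several candidates at once. Its constants are very large, and we do not propose it for practical use.

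The closest results are in coding theory. There, the fraction $L/(L+1)$ is the generalized Singleton bound \cite{ST}, which generic linear codes attain \cite{BGM}. Efficient list decoding up to capacity is known for folded Reed--Solomon codes \cite{GR,GW} and for codes based on the expander construction of Alon, Edmonds and Luby \cite{AEL,JMST,SrT,JS}. These codes are over finite fields and count errors in large vector symbols. In (\ref{eq:P0}) there is noise on every equation, and each real coordinate counts separately, so a sparse vector may touch every symbol.

We handle this by first transforming short blocks of $s$ into \emph{graded} coordinates, which come in levels of rapidly decreasing amplitude. At any resolution, the uncertainty about a block with $r$ nonzeros is then confined to about $r$ leading coordinates and a few computable directions. Several other ingredients are borrowed. The redistribution of coordinates along an expander comes from \cite{AEL}, the enclosure of a list in a small subspace from \cite{GW}, and the passage from local lists to few global candidates from \cite{SrT,JS}. Lemma~\ref{le:rank} adapts the local-to-global inequality of \cite{BRS}. The partition argument in Theorem~\ref{th:narrow} follows \cite{CZ}.

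The paper is organized as follows. Section~\ref{sec:local} constructs a graded dictionary and analyzes it locally. Section~\ref{sec:loop} gives the internal loop, which halves the radius of uncertainty but multiplies the number of candidates. Section~\ref{sec:gauss} shows that, after a small Gaussian perturbation, the candidates can always be pruned back to $L$. Section~\ref{sec:final} combines these results.

\section{Graded Dictionaries and Their Local Analysis}\label{sec:local}

\subsection{Basic Definitions}
Fix $0<\alpha<1$ and $0<\eps<1/2$. A \emph{constant} is a number depending only on $\alpha$ and $\eps$, and $O(\cdot)$ hides such constants. We assume that $\alpha m\le n<m$ and that $m$ is large. Put
\[
J\triangleq\lceil12/(\alpha\eps)\rceil,\qquad k_0\triangleq\lfloor(1-\eps)n\rfloor .
\]
Constant integers $u$ and $D$ will be chosen below. Put $b\triangleq Du$ and $d\triangleq Jb$.

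{\bf Remark 1.} We count real arithmetic operations and comparisons. A singular value decomposition of a matrix of constant size counts as one operation.

{\bf Remark 2.} In Sections~\ref{sec:local} and~\ref{sec:loop} we assume that $N\triangleq m/d$ is an integer. Otherwise, one pads the signals with fewer than $d$ zeros and deletes the corresponding columns at the end.

We use a $D$-regular bipartite multigraph with $N$ left vertices $a$, called \emph{blocks}, and $N$ right vertices $v$, called \emph{buckets}. The second singular value of its biadjacency matrix is at most $\lambda D$. For every $\lambda>0$ there is a $D$ for which such graphs exist for all large $N$; one can take the double cover of a random regular graph \cite{Fri}. For functions $\varphi,\psi$ with values in a Euclidean space, summation over the edges $f=(a,v)$ gives the mixing inequality
\begin{equation}\label{eq:mix}
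\frac1D\sum_{f}\langle\varphi_a,\psi_v\rangle\le\frac1N\Big\langle\sum_a\varphi_a,\sum_v\psi_v\Big\rangle+\lambda\Big(\sum_a\|\varphi_a\|^2\Big)^{1/2}\Big(\sum_v\|\psi_v\|^2\Big)^{1/2}.
\end{equation}

An \emph{edge vector} $e\in\R^m$ assigns to each edge $f$ a symbol $e_f\in\R^{Ju}$, which consists of $J$ \emph{levels} of $u$ coordinates. For a vertex $\nu$ on either side, $e_\nu\in\R^d$ collects the $D$ symbols at $\nu$. Each level of $e_\nu$ has $b$ coordinates.

\begin{defi}
Let $V\in\R^{d\times d}$ be invertible, with consecutive row groups $V_1,\dots,V_J\in\R^{b\times d}$, and let $0<\eta<1$. For $z\in\R^d$, let $\Phi_0z$ be the vector whose $j$th level is $\eta^jV_jz$. Split $s\in\R^m$ into $N$ pieces $s_a\in\R^d$. The \emph{graded transform} $\Phi s$ is the edge vector with $(\Phi s)_a=\Phi_0s_a$.
\end{defi}

\begin{defi}
Let $i_0\triangleq\lceil Jk_0/m\rceil\le J$. Given $H_1\in\R^{(i_0+6)b\times d}$, $H_2\in\R^{3b\times d}$ and $G\in\R^{(m/J)\times m}$, define
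\[
He\triangleq\big((H_1e_v)_v,\ (H_2e_a)_a,\ Ge\big).
\]
This matrix has $(i_0+10)m/J\le k_0+11m/J$ rows, which is at most $n$ even after the padding of Remark~2. The \emph{graded dictionary} $A_0$ is a positive multiple of $H\Phi$, completed with zero rows to $n$ rows.
\end{defi}

\subsection{Approximate solutions lie near a small subspace}
We say that a set is \emph{$r$-close} to a subspace $W$ if each of its points is within distance $r$ of $W$. We use the following standard facts \cite[Ch.~2]{BCR}. The dimension of a semialgebraic set is not increased by a semialgebraic map or by taking the closure. It is at most the dimension of an image plus the largest dimension of a fiber.

\begin{lemma}\label{le:cont}
Let $X_\theta\subseteq\R^d$, $\theta\in\R^T$, be a semialgebraic family of sets of dimension at most $K$. Let $\ell,p\ge2$ satisfy
\begin{equation}\label{eq:count}
p(\ell-K-1)\ge T+\ell .
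\end{equation}
Then for almost every $M\in\R^{\ell\times d}$ there is a number $C_M$ such that, for all $\theta$, $y$ and $r\ge0$, the set $\{z\in X_\theta:\|Mz-y\|\le r\}$ is $C_Mr$-close to a subspace of dimension less than $p$.
\end{lemma}

\begin{proof}
Consider the spans of $p$ independent vectors taken from a common $X_\theta$. If there are none, the claim is trivial. Otherwise, their closure $\mathcal W$ in the Grassmannian is a compact semialgebraic set of dimension at most $T+pK$. For a fixed $W\in\mathcal W$, the matrices having rank at most one on $W$ form a set of codimension $(\ell-1)(p-1)$. By (\ref{eq:count}), this exceeds $T+pK$. Hence almost every $M$ has rank at least two on every $W\in\mathcal W$. By compactness, the second largest singular value satisfies $\sigma_2(M|_W)\ge c_M>0$ on $\mathcal W$.

Let the $p$ columns of $Z$ belong to the set in the statement. Then $MZ$ is within $\sqrt p\,r$ of a matrix of rank at most one, so
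\[
c_M\,\sigma_{\min}(Z)\le\sigma_2(MZ)\le\sqrt p\,r .
\]
Consequently, some column of $Z$ is within $pr/c_M$ of the span of the others.

Take a finite subset of our set, and choose $z_1,\dots,z_{p-1}$ in it spanning a parallelepiped of the largest volume $\Delta$. If $\Delta=0$, the subset spans fewer than $p-1$ dimensions. Otherwise, let $z$ be any of its points. By the last paragraph and the maximality of $\Delta$, the volume spanned by $z_1,\dots,z_{p-1},z$ is at most $\Delta pr/c_M$. Hence $z$ is within $pr/c_M$ of the span of $z_1,\dots,z_{p-1}$. This proves the claim for finite subsets, and compactness of the Grassmannian gives it for the whole set.
\end{proof}

\subsection{The choice of parameters}\label{sec:par}
The order of the choices matters. In particular, the dimensions $p_i$ below do not depend on $D$, and $\eta$ is chosen last. First put
\[
p_1=2J^2,\quad p_2=(p_1+2)J,\quad p_3=(p_2+2)J,\quad u=2p_2 .
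\]

Let $G$ have independent $N(0,J/m)$ entries. There is a constant $0<\zeta<1$ such that, with probability $1-o(1)$, the restricted isometry constant of $G$ of order $3\lfloor\zeta m\rfloor$ is at most $1/4$ \cite[Thm.~9.2]{FR}, and $\|G\|\le2\sqrt J$ \cite{DS}. We fix such a $G$. By \cite[Thm.~6.18]{FR}, three steps of Iterative Hard Thresholding (IHT), started at zero and applied to $Gh+\xi$ with $\nz h\le\zeta m$, return a vector $\hat h$ with
\begin{equation}\label{eq:iht}
\|\hat h-h\|\le\|h\|/8+5\|\xi\| .
\end{equation}

Next put
\begin{equation}\label{eq:par}
\begin{gathered}
\tau=\frac1{400\sqrt J},\qquad t=\frac{\tau^2}2,\qquad\kappa=\frac{4p_3}{\zeta\tau^2},\\
\omega=\min\Big\{\frac\zeta{8J},\frac{\tau^2}{8J\kappa}\Big\},\qquad
\lambda=\min\Big\{\frac{\sqrt\omega}J,\frac{\tau^2}{4\kappa\sqrt J},\frac{t^2}{2\kappa^2}\Big\}.
\end{gathered}
\end{equation}
The value of $\lambda$ fixes $D$, and hence $b$ and $d$. Note that $p_1D\le p_2D=b/2$.

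We now choose $V,H_1,H_2$ to satisfy the conclusion of Lemma~\ref{le:cont} for the following families.
\begin{enumerate}
\item[(F1)] For each $1\le j<J$, take the vectors with at most $(j-1)b$ nonzeros. The matrix consists of $V_1,\dots,V_j$. Here $T=0$, $K=(j-1)b$, $\ell=jb$ and $p=2J$.
\item[(F2)] The parameter consists of $D$ matrices $\theta_f\in\R^{Ju\times p_1}$. A vector $z$ is in $X_\theta$ if there are integers $0\le j_f\le J$ with $\sum_fj_f\le(i_0+4)D$ such that each symbol $z_f$ is a vector in the range of $\theta_f$ plus a vector supported on the first $j_f$ levels. The matrix is $H_1$. Here $T=p_1d$, $K=(i_0+4)b+p_1D$ and $p=p_2$.
\item[(F3)] The parameter consists of $D$ matrices $\theta_f\in\R^{Ju\times p_2}$. A vector $z$ is in $X_\theta$ if $z_f$ is in the range of $\theta_f$ for all but at most $D/J$ of its symbols. The matrix is $H_2$. Here $T=p_2d$, $K=b+p_2D$ and $p=p_3$.
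\end{enumerate}
For (F1), condition (\ref{eq:count}) follows from $b\ge2$. For (F2) and (F3), it follows from $\ell-K-1\ge b$ and $\ell\le2d$. Since $i_0$ takes finitely many values, all the numbers $C_M$ are bounded by a constant. The value of $\eta$ is fixed in (\ref{eq:eta}) below.

\subsection{Local subspaces}
Suppose that we are given an edge vector $\tilde c$, data $y$ and a radius $\rho>0$. Call $s$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\nz s\le k_0,\qquad\|\Phi s-\tilde c\|\le\rho,\qquad\|H\Phi s-y\|\le\eta\rho .
\end{equation}
Write $e\triangleq\Phi s-\tilde c$ for its error, and let $\sigma\triangleq\rho/\sqrt{\omega N}$.

\begin{lemma}\label{le:local}
There is a constant $C_3$, independent of $\eta$, with the following property. From $\tilde c,y,\rho$ one can compute, in $O(m)$ operations, a subspace $W_\nu\subseteq\R^d$ of dimension at most $p_3$ for each vertex $\nu$. For every admissible $s$ there is a set $\Em$ of at most $4J\omega N$ vertices such that
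\[
\|e_\nu\|\le\sigma\quad\text{and}\quad\dist(e_\nu,W_\nu)\le C_3\eta\sigma\qquad\text{for all }\nu\notin\Em .
\]
\end{lemma}

\begin{proof}
The known vector $r=y-H\tilde c$ is within $\eta\rho$ of $He$. Let $r_\nu$ be its part belonging to the vertex $\nu$. Call $\nu$ \emph{large} if $\|e_\nu\|>\sigma$, and \emph{noisy} if $r_\nu$ is farther than $\eta\sigma$ from the corresponding part of $He$. On each side of the graph, at most $\omega N$ vertices are large and at most $\omega N$ are noisy.

We will define several subsets of the ball of radius $\sigma$ in $\R^d$, each by a first-order formula of constant size in known quantities. Suppose that such a set is $C'\eta\sigma$-close to a subspace. Then it is $(C'+1)\eta\sigma$-close to a subspace of the same dimension from a fixed finite $\eta$-net, in the projector norm. By the Tarski--Seidenberg theorem \cite{BCR}, each member of the net can be tested by a fixed list of polynomial inequalities. So a suitable subspace is found in $O(1)$ operations. Below, the constants $C',C_1,C_2,C_3$ do not depend on $\eta$.

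{\bf Step 1} (blocks): For $z\in\R^d$ put $j(z)=\min\{J,\lceil\nz z/b\rceil+1\}$. Let $P_j$ set the first $j$ levels to zero, and define
\[
Z_a=\big\{P_{j(z)}(\Phi_0z-\tilde c_a):\ z\in\R^d,\ \|\Phi_0z-\tilde c_a\|\le\sigma\big\}.
\]
Those $z$ with $j(z)=J$ contribute only the origin. For $j<J$, those with $j(z)=j$ belong to (F1), and $(V_1z,\dots,V_jz)$ is within $\eta^{-j}\sigma$ of a vector determined by $\tilde c_a$. By Lemma~\ref{le:cont}, they are $C'\eta^{-j}\sigma$-close to a subspace $Y_j$ of dimension less than $2J$. The grading gives $\|P_j\Phi_0\|\le\eta^{j+1}\|V\|$. Hence $Z_a$ is $C'\|V\|\eta\sigma$-close to
\[
\sum_{j<J}P_j\big(\Phi_0Y_j+\R\tilde c_a\big).
\]
We thus compute a subspace $W_a^0$ of dimension at most $p_1$ to which $Z_a$ is $C_1\eta\sigma$-close.

Put $j_a=J$ if $a$ is large, and $j_a=j(s_a)$ otherwise. In both cases,
\begin{equation}\label{eq:prefix}
\dist(P_{j_a}e_a,W_a^0)\le C_1\eta\sigma .
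\end{equation}

{\bf Step 2} (buckets): The mean of the $j_a$ is at most $k_0/(Nb)+2+\omega J\le i_0+3$. Call $v$ \emph{overloaded} if the mean of $j_a$ over its edges exceeds $i_0+4$. By the singular value bound, the squared deviations of these local means from the global mean sum to at most $\lambda^2J^2N\le\omega N$. So at most $\omega N$ buckets are overloaded. Call a bucket \emph{bad} if it is large, noisy or overloaded.

For each edge $f=(a,v)$ at $v$, let $\theta_f$ span the restriction of $W_a^0$ to $f$. With $X_\theta$ as in (F2), define
\[
Z_v=\big\{z:\ \|z\|\le\sigma,\ \dist(z,X_\theta)\le\sqrt D\,C_1\eta\sigma,\ \|H_1z-r_v\|\le\eta\sigma\big\}.
\]
By (\ref{eq:prefix}), $e_v\in Z_v$ unless $v$ is bad. Apply Lemma~\ref{le:cont} to the points of $X_\theta$ nearest to those of $Z_v$. This yields a subspace $W_v$ of dimension at most $p_2$ to which $Z_v$ is $C_2\eta\sigma$-close.

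{\bf Step 3} (blocks again): There are at most $3\omega N$ bad buckets. Hence at most $3J\omega N$ blocks have more than $D/J$ edges to bad buckets. Call a block \emph{bad} if it is one of these, or is large or noisy. For each edge $f=(a,v)$ at $a$, let $\theta_f$ span the restriction of $W_v$ to $f$. With $X_\theta$ as in (F3), define
\[
Z_a'=\big\{z:\ \|z\|\le\sigma,\ \dist(z,X_\theta)\le\sqrt D\,C_2\eta\sigma,\ \|H_2z-r_a\|\le\eta\sigma\big\}.
\]
Then $e_a\in Z_a'$ unless $a$ is bad. As before, we obtain $W_a$ of dimension at most $p_3$ to which $Z'_a$ is $C_3\eta\sigma$-close, with $C_3\ge C_2$. Finally, let $\Em$ be the set of bad vertices. Its size is at most $(3J+5)\omega N\le4J\omega N$.
\end{proof}

We complete the construction by setting
\begin{equation}\label{eq:eta}
\eta\triangleq\min\{1/100,\ \tau\sqrt\omega/C_3\}.
\end{equation}
The norms of $H$, $\Phi$ and $\Phi^{-1}$ are now bounded by constants. We choose the multiple in the definition of $A_0$ to be a constant for which $\|A_0\|\le1/2$.

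\section{Convergence of the Internal Loop}\label{sec:loop}
The local subspaces still leave a number of unknowns proportional to $m$. However, each edge is constrained from both of its ends. In this section, we use this to reduce the unknowns to a constant number, apart from a very sparse remainder.

\subsection{From local subspaces to a global subspace}
For a matrix $U_\nu$ with $d$ rows, let $U_{\nu,f}$ denote the rows belonging to the edge $f$.

\begin{lemma}\label{le:rank}
For each vertex $\nu$, let $F_\nu\subseteq\R^d$ have an orthonormal basis $U_\nu$ with $\|U_{\nu,f}\|_F^2\le\kappa/D$ for all $f$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto $\bigoplus_aF_a$ and $\bigoplus_vF_v$. Then one can compute, in $O(m^2\log m)$ operations, an orthogonal projector $P$ of rank $O(1)$ such that $\|(I-P)\Pi_1\Pi_2\|\le\tau$.
\end{lemma}

\begin{proof}
{\bf Step 1}: Suppose that $\Pi_1\Pi_2$ has $q\ge1$ singular values that are at least $t$. Write the corresponding left and right singular vectors in the given bases. This gives matrices $X$ and $Y$ with $q$ orthonormal columns and with row groups $X_a$ and $Y_v$. Then
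\[
tq\le\sum_{f}\big\langle U_{a,f}^TU_{v,f},\,X_aY_v^T\big\rangle\le\frac\kappa D\sum_f\|X_aY_v^T\|_F .
\]
Put $\mu_a=\|X_a\|_F$ and $M_a=X_a^TX_a/\mu_a$, with $M_a=0$ if $\mu_a=0$. Define $\mu_v$ and $M_v$ in the same way from $Y$. We have $\sum_a\mu_a^2=q$, $\|M_a\|_F\le\mu_a$ and $\|X_aY_v^T\|_F^2=\mu_a\mu_v\langle M_a,M_v\rangle$. Moreover, omitting the terms with $\mu_a\mu_{a'}=0$,
\[
\Big\|\sum_aM_a\Big\|_F^2=\sum_{a,a'}\frac{\|X_aX_{a'}^T\|_F^2}{\mu_a\mu_{a'}}\le\sum_{a,a'}\|X_aX_{a'}^T\|_F\le N\|XX^T\|_F=N\sqrt q .
\]
The same bounds hold for the buckets. The Cauchy--Schwarz inequality and (\ref{eq:mix}) give
\[
\Big(\frac{tq}\kappa\Big)^2\le\Big(\frac1D\sum_f\mu_a\mu_v\Big)\Big(\frac1D\sum_f\langle M_a,M_v\rangle\Big)\le q\,(\sqrt q+\lambda q).
\]
Since $\lambda\le t^2/(2\kappa^2)$, we conclude that $q\le Q\triangleq\lceil4\kappa^4/t^4\rceil$.

{\bf Step 2}: The matrix $B=\Pi_1\Pi_2\Pi_1$ has eigenvalues in $[0,1]$, at most $Q$ of which reach $t^2$. It has $O(1)$ nonzeros per row. Hence $B^h$, with $h=\lceil\log_2m\rceil$, is computed in $O(m^2\log m)$ operations.

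Select columns of $B^h$ one at a time, as long as some column is farther than $t^h$ from the span of those already selected. If $j\ge Q$ columns are selected, their volume exceeds $t^{hj}$. It is also at most the product of the $j$ largest singular values of $B^h$, and so at most $t^{2h(j-Q)}$. Thus $j<2Q$, and the selection costs $O(m^2)$ operations.

Let $P$ project onto the span of the selected columns. Then $\|(I-P)B^h\|\le\sqrt m\,t^h$. For a unit vector $z$ with $Pz=0$, Jensen's inequality gives
\[
\|\Pi_2\Pi_1z\|^2=z^TBz\le(z^TB^hz)^{1/h}\le2t=\tau^2,
\]
which proves the lemma.
\end{proof}

\begin{lemma}\label{le:global}
From $\tilde c,y,\rho$ one can compute, in $O(m^2\log m)$ operations, an orthogonal projector $P$ of rank $O(1)$ with the following property. For every admissible $s$, setting at most $\zeta m$ coordinates of $e$ to zero gives a vector $e^\circ$ with $\|e^\circ-Pe^\circ\|\le7\tau\rho$.
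\end{lemma}

\begin{proof}
{\bf Step 1}: Take an orthonormal basis $R_\nu$ of each subspace $W_\nu$ of Lemma~\ref{le:local}. Call an edge $f$ \emph{heavy} if $\|R_{\nu,f}\|_F^2>4p_3/(\zeta D)$ for one of its ends $\nu$. Each vertex accounts for at most $\zeta D/4$ heavy edges, so there are at most $\zeta ND/2$ of them.

Let $\tilde R_\nu$ be $R_\nu$ with the rows of all heavy edges set to zero. Let $U_\nu$ consist of the left singular vectors of $\tilde R_\nu$ with singular values at least $\tau$, and let $F_\nu$ be their span. The matrix $U_\nu$ equals $\tilde R_\nu$ times a matrix of norm at most $1/\tau$. Hence $\|U_{\nu,f}\|_F^2\le\kappa/D$, and Lemma~\ref{le:rank} provides $P$.

{\bf Step 2}: Let $s$ be admissible. Obtain $\tilde e$ from $e$ by setting the heavy edges to zero. Obtain $e^\circ$ from $\tilde e$ by also setting to zero the edges that meet $\Em$. There are at most $4J\omega ND\le\zeta ND/2$ of the latter. So at most $\zeta m$ coordinates are removed in total.

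For $a\notin\Em$, let $g_a$ be the projection of $\tilde e_a$ onto $F_a$. For $a\in\Em$, let $g_a=0$. Removing the heavy edges from any $z\in W_a$ leaves a vector within $\tau\|z\|$ of $F_a$. Therefore, for $a\notin\Em$,
\[
\|\tilde e_a-g_a\|\le\tau\|e_a\|+C_3\eta\sigma,\qquad\|g_f\|^2\le\frac\kappa D\|e_a\|^2\ \text{ for each edge $f$ at $a$}.
\]
On the edges with no end in $\Em$, the norm of $e^\circ-g$ is thus at most $\tau\rho+C_3\eta\sigma\sqrt N\le2\tau\rho$. On the edges whose block is in $\Em$, both vectors vanish.

The remaining edges join a block outside $\Em$ to a bucket in $\Em$, and $e^\circ$ vanishes on them. Apply (\ref{eq:mix}) with $\varphi_a=\|e_a\|^2\mathbf 1_{a\notin\Em}$ and $\psi_v=\mathbf 1_{v\in\Em}$. Since $\sum_a\varphi_a\le\rho^2$ and $\sum_a\varphi_a^2\le\sigma^2\rho^2$, the squared norm of $g$ on these edges is at most
\[
\kappa\Big(\frac{|\Em|}N\rho^2+\lambda\sigma\rho\sqrt{|\Em|}\Big)\le\kappa\big(4J\omega+2\lambda\sqrt J\big)\rho^2\le\tau^2\rho^2 .
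\]
Hence $\|e^\circ-\Pi_1e^\circ\|\le3\tau\rho$. Exchanging blocks and buckets gives the same bound for $\Pi_2$. Thus $\|e^\circ-\Pi_1\Pi_2e^\circ\|\le6\tau\rho$, and Lemma~\ref{le:rank} yields $\|(I-P)e^\circ\|\le7\tau\rho$.
\end{proof}

\subsection{Halving the radius}
\begin{theorem}\label{th:halve}
There is a constant $0<c_0\le1/2$ such that the following holds for every $A$ with $\|A-A_0\|\le c_0$. Given $x$, $\tilde s$ and $\rho>0$, one can compute $O(1)$ vectors, in $O(m^2\log m)$ operations, such that every $s$ with
\[
\nz s\le k_0,\qquad\|s-\tilde s\|\le\rho,\qquad\|As-x\|\le c_0\rho
\]
is within $\rho/2$ of one of them.
\end{theorem}

\begin{proof}
{\bf Step 1}: We first halve the radius in (\ref{eq:adm}). Compute $P$ by Lemma~\ref{le:global}, and take a $\tau\rho$-net of the ball of radius $\rho$ in its range. The net has $O(1)$ points. Let $r_G$ be the part of $y-H\tilde c$ belonging to $G$. For each net point $w$, apply IHT to $r_G-Gw$ to obtain $\hat h$, and output $\tilde c+w+\hat h$.

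For an admissible $s$, some net point has $\|e^\circ-w\|\le8\tau\rho$. For this point,
\[
r_G-Gw=G(e-e^\circ)+\xi,\qquad\|\xi\|\le16\sqrt J\,\tau\rho+\eta\rho\le\rho/20 .
\]
The vector $e-e^\circ$ has at most $\zeta m$ nonzeros and norm at most $\rho$. By (\ref{eq:iht}),
\[
\|\Phi s-(\tilde c+w+\hat h)\|\le8\tau\rho+\rho/8+\rho/4\le\rho/2 .
\]

{\bf Step 2}: Start from $\tilde c=\Phi\tilde s$ with radius $\|\Phi\|\rho$. Apply Step~1 to every current output, for $i=\lceil\log_2(2\|\Phi\|\|\Phi^{-1}\|)\rceil$ generations, and multiply the $O(1)$ results by $\Phi^{-1}$. This locates $s$ within $\rho/2$, provided that $\|H\Phi s-y\|\le2^{-i}\eta\|\Phi\|\rho$. Since $A_0$ is a constant multiple of $H\Phi$, the theorem follows for $A=A_0$, even with tolerance $2c_0\rho$, if $c_0$ is a small enough constant.

{\bf Step 3}: For general $A$, use the data $x'=x-(A-A_0)\tilde s$. Then
\[
\|A_0s-x'\|\le\|As-x\|+\|(A-A_0)(s-\tilde s)\|\le2c_0\rho,
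\]
so Step~2 applies.
\end{proof}

\section{Large Random Gaussian Perturbations}\label{sec:gauss}
Repeating Theorem~\ref{th:halve} multiplies the number of candidates. To prune them, we need a version of the narrow variation property of \cite{Source} for several points. We obtain it from the freedom that Theorem~\ref{th:halve} leaves in the choice of $A$. Our final dictionary is
\begin{equation}\label{eq:A}
A\triangleq A_0+\gamma\Gamma,\qquad\gamma\triangleq c_0/6,
\end{equation}
where $\Gamma$ has independent $N(0,1/m)$ entries. With probability $1-o(1)$ we have $\|\Gamma\|\le3$ \cite{DS}, and hence $\|A-A_0\|\le c_0/2$ and $\|A\|\le3/4$. Put $n'\triangleq(1-\eps)n$ and $L_0\triangleq\lfloor1/\eps\rfloor$.

\begin{lemma}\label{le:net}
There is a constant $0<c<1$ with the following property. Let $1\le w\le L_0$, and fix at most $2^{(L_0+1)m}$ subspaces of $\R^{m\times w}$, each of dimension at most $n'w$. With probability $1-o(1)$, every matrix $X$ in their union whose singular values lie in $[1/2,2]$ satisfies $\|AX\|_F\ge c$.
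\end{lemma}

\begin{proof}
For a fixed such $X$, the matrix $AX$ is a Gaussian vector in $\R^{nw}$ with covariance at least $\gamma^2I/(4m)$. Multiplying its largest density by the volume of a ball gives
\[
\mathbb P\{\|AX\|_F\le2c\}\le\big(7c/(\gamma\sqrt\alpha)\big)^{nw}.
\]
In each subspace, the matrices in question contain a $c$-net, in the Frobenius norm, of size at most $(5\sqrt w/c)^{n'w}$. The union bound over all the nets is at most $(C'c^\eps)^{nw}$, where $C'$ does not depend on $c$. This is $o(1)$ for small $c$. Since $\|A\|\le1$, the lower bound $2c$ on the nets gives the lower bound $c$ everywhere.
\end{proof}

\begin{theorem}\label{th:narrow}
There is a constant $0<c_1\le1$ such that, with probability $1-o(1)$, the following holds for every $1\le L\le L_0$. If $s_0,\dots,s_L\in\R^m$ satisfy $\sum_i\nz{s_i}<Ln'$, then
\begin{equation}\label{eq:narrow}
\max_{i,j}\|A(s_i-s_j)\|\ge c_1\min_{i\ne j}\|s_i-s_j\| .
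\end{equation}
\end{theorem}

\begin{proof}
We may assume that the $s_i$ are distinct.

{\bf Step 1}: For each coordinate $h$, let $Z_h=\{i:s_i(h)=0\}$. For a nonempty set $I$ of indices, put
\[
\wt(I)=\sum_{h=1}^m\big(|I|-\max\{1,|Z_h\cap I|\}\big)\le\sum_{i\in I}\nz{s_i}.
\]
The full index set satisfies $\wt(I)<n'(|I|-1)$, and no singleton does. Take a minimal set $I$ satisfying this inequality, and replace each $Z_h$ by $Z_h\cap I$.

Consider any partition of $I$ into nonempty classes $I_0,\dots,I_w$ with $w\ge1$. Let $t_h$ be the number of classes that meet $Z_h$. By minimality, $\wt(I_j)\ge n'(|I_j|-1)$ for each $j$. Hence
\begin{equation}\label{eq:part}
\sum_h\big(w+1-\max\{1,t_h\}\big)=\wt(I)-\sum_j\wt(I_j)<n'w .
\end{equation}
Call a pattern $(Z_h)_{h\le m}$ of subsets of $I$ \emph{connected} if the left side of (\ref{eq:part}) is less than $n'w$ for every such partition.

{\bf Step 2}: Relabel so that $I=\{0,\dots,|I|-1\}$. Let $\mathcal K$ be the compact set of configurations $q=(q_i)_{i\in I}$ in $\R^{L_0}$ with $q_0=0$ and diameter one. Points of a configuration may coincide. Fix $q\in\mathcal K$, and identify its span isometrically with $\R^w$. For a connected pattern, let $D_h$ be the span of $\{q_i-q_j:i,j\in Z_h\}$.

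Choose subspaces $\{0\}=E_0\subset E_1\subset\dots\subset E_w$, where $E_j$ has dimension $j$ and is spanned by points of $q$. Partition $I$ according to the first $E_j$ that contains $q_i$. All $w+1$ classes are nonempty, and points from different classes are affinely independent. Thus $\dim D_h\ge\max\{1,t_h\}-1$. By connectedness, the space
\[
\{X\in\R^{m\times w}:\ \text{the $h$th row of $X$ is orthogonal to $D_h$, for every $h$}\}
\]
has dimension less than $n'w$. There are at most $2^{(L_0+1)m}$ patterns. Let $\Omega_q$ be the event that the conclusion of Lemma~\ref{le:net} holds for all these spaces and that $\|A\|\le1$. It has probability $1-o(1)$.

{\bf Step 3}: We show that $\Omega_q$ also controls a neighborhood of $q$ that does not depend on $m$. Scale the vectors $(s_i)_{i\in I}$ to have diameter one. Write $s_i-s_0=Uq_i'$, where $q'\in\mathcal K$ and $U:\R^{L_0}\to\R^m$ is a linear isometry. Suppose that $\max_i\|q_i'-q_i\|\le\beta$, and let $X_0$ be the restriction of $U$ to $\R^w$.

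For $i,j\in Z_h$, the $h$th coordinate of $U(q_i'-q_j')$ vanishes, so
\[
\big(X_0(q_i-q_j)\big)(h)=\big(U(q_i-q_i'-q_j+q_j')\big)(h).
\]
For each pair $i,j$, the vector on the right has norm at most $2\beta$. Obtain $X$ from $X_0$ by subtracting from each row its projection onto $D_h$. There are only finitely many possible spanning sets for the $D_h$. Therefore $\|X-X_0\|_F\le K_q\beta$, where $K_q$ depends only on $q$.

If $K_q\beta\le c/2$, then on $\Omega_q$ we have $\|AX\|_F\ge c$, and so $\|AX_0\|_F\ge c/2$. Since the $q_i$ span $\R^w$, this gives $\max_i\|AX_0q_i\|\ge2c_q$, where $c_q>0$ depends only on $q$ and $c$. If also $\beta\le c_q$, then $\max_{i\in I}\|A(s_i-s_0)\|\ge c_q$.

{\bf Step 4}: For each of the finitely many sizes of $I$, finitely many of these neighborhoods cover $\mathcal K$. Intersect their events $\Omega_q$, and let $c_1$ be the minimum of $1$ and their numbers $c_q$. Undoing the scaling, we get
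\begin{equation}\label{eq:diam}
\max_{i,j\in I}\|A(s_i-s_j)\|\ge c_1\max_{i,j\in I}\|s_i-s_j\|,
\end{equation}
which implies (\ref{eq:narrow}).
\end{proof}

{\bf Remark 1.} Applying the theorem to the pair $0,s$ gives $\|As\|\ge c_1\|s\|$ whenever $\nz s<n'$.

\section{Completing the Convergence Analysis}\label{sec:final}

\subsection{Finding all sparse solutions}
Let $[z]_k$ be the vector obtained by keeping $k$ entries of $z$ of largest magnitude. It is a nearest $k$-sparse vector to $z$, so
\begin{equation}\label{eq:trunc}
\|[z]_k-s\|\le2\|z-s\|\qquad\text{whenever }\nz s\le k .
\end{equation}
The complete algorithm is given in Fig.~\ref{fig:alg}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\linewidth}\small
\begin{itemize}
\item Initialization: $i\leftarrow\lceil\log_2(16/c_1)\rceil$, \ $\rho\leftarrow(\|x\|+\delta)/c_1$, \ $\Lm\leftarrow\{0\}$.
\item While $\delta\le c_02^{-i}\rho$:
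\begin{enumerate}
\item For $j=0,\dots,i-1$, replace each member of $\Lm$ by the vectors that Theorem~\ref{th:halve} returns for this center and radius $2^{-j}\rho$.
\item Set $\rho'\leftarrow2^{-i}\rho$, and replace each $z\in\Lm$ by $[z]_k$.
\item Discard each $z\in\Lm$ with $\|Az-x\|>3\rho'$.
\item Keep a maximal subset of $\Lm$ whose pairwise distances exceed $6\rho'/c_1$.
\item Set $\rho\leftarrow\rho/2$.
\end{enumerate}
\item Output $\Lm$.
\end{itemize}
\end{minipage}}
\caption{The algorithm for covering $\Sm_k(x,\delta)$.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{th:main}
For every $0<\alpha<1$ and $0<\eps<1/2$ there is a constant $C$ such that the following holds. Let $\alpha m\le n<m$. With probability tending to one as $m\to\infty$, the dictionary (\ref{eq:A}) has $\|A\|\le1$ and the following property. For all integers $1\le L\le1/\eps$ and $0\le k\le(\frac L{L+1}-\eps)n$, all $x\in\R^n$ and all $\delta>0$, the algorithm of Fig.~\ref{fig:alg} returns a list $\Lm$ such that:
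\begin{enumerate}
\item $|\Lm|\le L$ and $\Lm\subseteq\Sm_k(x,C\delta)$;
\item every $s\in\Sm_k(x,\delta)$ is within distance $C\delta$ of a member of $\Lm$.
\end{enumerate}
The algorithm uses $O\big(m^2\log m\cdot\log(2+\|x\|/\delta)\big)$ operations.
\end{theorem}

\begin{proof}
We show that the following holds whenever the loop condition is tested:
\begin{equation}\label{eq:inv}
|\Lm|\le L,\qquad\Lm\subseteq\Sm_k(x,\rho),\qquad\dist(s,\Lm)\le\rho\ \text{ for all }s\in\Sm_k(x,\delta).
\end{equation}

{\bf Step 1}: Since $k<n'$, every $s\in\Sm_k(x,\delta)$ has $c_1\|s\|\le\|As\|\le\|x\|+\delta$. Also $\|x\|\le\rho$. So (\ref{eq:inv}) holds initially.

{\bf Step 2}: Assume (\ref{eq:inv}) and $\delta\le c_0\rho'$, and let $s\in\Sm_k(x,\delta)$. Since $k\le k_0$, Theorem~\ref{th:halve} applies at each radius used in line~1. It leaves a vector within $\rho'$ of $s$. By (\ref{eq:trunc}), this vector is within $2\rho'$ of $s$ after line~2. Its residual is at most $2\rho'+\delta\le3\rho'$, so it survives line~3. After line~4, some member of $\Lm$ is within
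\[
(2+6/c_1)\rho'\le8\rho'/c_1\le\rho/2
\]
of $s$. Every member is $k$-sparse and has residual at most $3\rho'\le\rho/2$.

{\bf Step 3}: Suppose that $L+1$ vectors survive line~4. Their images under $A$ are within $6\rho'$ of each other, while their pairwise distances exceed $6\rho'/c_1$. Their total number of nonzeros is at most $(L+1)k<Ln'$. This contradicts Theorem~\ref{th:narrow}, and so (\ref{eq:inv}) is preserved.

{\bf Step 4}: At termination $\rho<2^i\delta/c_0$, so both claims hold with $C=2^i/c_0$. There are $O(\log(2+\|x\|/\delta))$ rounds, and each calls Theorem~\ref{th:halve} a constant number of times.
\end{proof}

\subsection{Finding the sparsest solution}
The choice $L=L_0$ in Theorem~\ref{th:main} allows $k=k_1\triangleq\lfloor(1-2\eps)n\rfloor$.

\begin{coro}\label{co:P0}
For the dictionary of Theorem~\ref{th:main}, let $k^*$ be the optimal value of $(P_0^\delta)$. For every $x$ and $\delta>0$ one can compute, at the same cost, a vector $\hat s$ with $\|A\hat s-x\|\le(2C+1)\delta$ and
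\[
\nz{\hat s}\le k^*\ \text{ if }k^*\le(1-2\eps)n,\qquad\nz{\hat s}\le\frac{k^*}{1-2\eps}\ \text{ otherwise}.
\]
\end{coro}

\begin{proof}
Run the algorithm with $k=k_1$. Among the vectors $[z]_j$ with $z\in\Lm$ and $0\le j\le k_1$, return a sparsest one whose residual is at most $(2C+1)\delta$. These residuals are computed incrementally in $O(m^2)$ operations. If $k^*\le k_1$, then (\ref{eq:trunc}) shows that some $[z]_{k^*}$ qualifies.

If no vector qualifies, solve $As=x$ on the first $n$ columns. They are almost surely independent, and their inverse can be stored with $A$. Whenever $k^*>k_1$, the output has at most $n<k^*/(1-2\eps)$ nonzeros.
\end{proof}

{\bf Remark 1.} The noiseless problem can be solved exactly. Suppose that $As=x$ and $\nz s\le k_1$. If $2C\delta$ is below the smallest nonzero magnitude in $s$, then the support of $s$ is that of some $[z]_j$, and a linear solve returns $s$. For rational data, a suitable $\delta$ is known in advance. Rounding the entries of $A$ to multiples of $m^{-2}$ changes it by at most $1/m$ in norm. This preserves the hypothesis of Theorem~\ref{th:halve}, and it preserves (\ref{eq:diam}) with $c_1/2$. For rational $x$, Cramer's rule then shows that $\log(1/\delta)$ can be taken polynomial in the input length. So all solutions with at most $(1-2\eps)n$ nonzeros are found exactly in polynomially many operations.

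For a signal that does not depend on the dictionary, the ambiguity disappears, and no prior on the signal is needed.

\begin{coro}\label{co:each}
Fix any $s_0$ with $\nz{s_0}\le(1-2\eps)n$. With probability $1-o(1)$, the following holds for all $\delta>0$ and all $x$ with $\|As_0-x\|\le\delta$. The list computed with $k=k_1$ is nonempty, and each of its members is within $(C+1)\delta/c$ of $s_0$.
\end{coro}

\begin{proof}
The list is nonempty by Theorem~\ref{th:main}. Apply Lemma~\ref{le:net} with $w=1$ to the subspaces spanned by $s_0$ and $k_1$ coordinate vectors. Each $z\in\Lm$ then satisfies $c\|z-s_0\|\le\|A(z-s_0)\|\le(C+1)\delta$.
\end{proof}

\subsection{Optimality of the sparsity range}
The following is the generalized Singleton bound \cite{ST} in our setting. We include its short proof.

\begin{theorem}\label{th:opt}
Let $A$ be any real $n\times m$ matrix with $m\ge n+L$. For some $x$, the system $As=x$ has $L+1$ distinct solutions, each with at most $\lceil L(n+L)/(L+1)\rceil$ nonzeros.
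\end{theorem}

\begin{proof}
The null space of $A$ contains $L+1$ distinct vectors $h_0,\dots,h_L$ supported on the first $n+L$ coordinates. Divide these coordinates into $L+1$ groups, as equally as possible. Let $z$ agree with $h_i$ on the $i$th group and vanish on the remaining coordinates. The vectors $z-h_i$ all solve $As=Az$, and the $i$th one vanishes on the $i$th group.
\end{proof}

For small $\delta$, these solutions cannot be covered by $L$ balls of radius $C\delta$, whatever the value of $C$. Hence $-\eps$ cannot be replaced by $+\eps$ in (\ref{eq:range}), for any dictionary with $m\ge n+L$ and $n$ large.

\section{Conclusion}
We constructed dictionaries on which $\ell^0$ minimization is efficient, stable and uniform over all right-hand sides, for every sparsity fraction below one. Above the uniqueness bound, the algorithm locates all the sparse solutions, and its tradeoff between sparsity and list size is asymptotically optimal. Its cost per bit of accuracy is within a logarithmic factor of the $O(m^2)$ cost established for SL0 in \cite{Source}.

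The result concerns designed dictionaries with $n$ proportional to $m$. It makes no claim about i.i.d.\ Gaussian dictionaries, or about SL0 itself. Some of our constants come from compactness arguments, and we have not estimated them. It remains open whether they can be made small enough for practical use, and how they must grow when $n/m$ tends to zero.

\end{document}
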